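\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distance from Orthogonality Determines the Generalization Error of Distance Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distance metric learning (DML), projection vectors are often regularized toward orthogonality in order to reduce overfitting. Existing analyses use the regularizer only to bound a matrix norm, so they cannot tell whether orthogonality itself matters. We fix the singular values of the projection matrix $A$, let the data choose its singular vectors, and ask how much overfitting is possible. With $m\ge D$ pairs in $\R^D$ and margin $\tau$, the worst-case generalization error of the hinge loss is of order $\tau\sqrt{d/m}$, up to an additive $\tau/\sqrt m$. Here $d=D-\|A\|_*^2/\|A\|_F^2$ is the squared distance from the best rescaling of $A$ to the orthogonal group. We prove (1) an upper bound that allows unbounded data and singular metrics, with no logarithmic loss and no further dependence on $D$; (2) a matching lower bound for every spectrum, sample size and data radius; (3) an oracle inequality for a convex estimator that adapts to the spectrum. These results give sharp rates for the six regularizers studied by Xie, Wu, Zhu and Xing. The three convex ones yield dimension-free generalization. With at most $D/2$ projection vectors, tightening the three nonconvex ones from a loose level to exact orthogonality gains only a constant factor in the worst case.
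\end{abstract}

\section{Introduction}

Distance metric learning (DML) fits a distance $\|Ax-Ay\|_2$ on $\R^D$ to pairs of examples marked as similar or dissimilar \cite{xing,davis}. The $R$ rows of $A$ are called projection vectors, and $M=A^\top A$ is the Mahalanobis matrix. Xie, Wu, Zhu and Xing \cite{xie} study three regularizers that push the projection vectors toward an orthonormal system, and derive a convex relaxation $\wh\Omega(M)$ of each. One of their aims is to relate such regularizers directly to generalization. For $m$ pairs of bounded data, they bound the generalization error on $\{M:\wh\Omega(M)\le C\}$ by a multiple of $C/\sqrt m$.

This does not yet show that orthogonality is responsible, for three reasons. First, the proofs pass through $\tr(M)$ or $\|M-I\|_F$, and the resulting bounds grow with the radius of the data. Second, the class is empty unless $C$ is at least of order $D$. The bounds are therefore of order $D/\sqrt m$ even when the class contains a single matrix. Third, no lower bound says that metrics far from orthogonal can overfit more.

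The three regularizers depend only on the singular values of $A$. This suggests a question that does not mention any regularizer. \emph{If the singular values are fixed and the singular vectors are learned, how large can the generalization error be?}

The answer is a measure of non-orthogonality. Pad $A\neq0$ with zero rows to make it square, and let
\begin{equation}\label{eq:intro}
d=\min_{t\ge0,\ U^\top U=I}\|tA-U\|_F^2=D-\frac{\|A\|_*^2}{\|A\|_F^2},
\end{equation}
where $\|\cdot\|_*$ is the trace norm. For $m\ge D$ and arbitrary data, the worst-case error of the hinge loss with margin $\tau$ is of order $\tau\sqrt{d/m}$, up to an additive $\tau/\sqrt m$. This holds although the singular vectors may carry about $D^2/2$ parameters. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove an upper bound for all metrics simultaneously (Theorem~\ref{thm:up}). It covers every sample size and data radius, and it contains the known Frobenius-norm bound. Its main ingredient is a coupling that places a Gaussian vector with covariance $M$ inside a subspace of dimension $O(1+d)$, whose law has relative entropy $O(1+d)$ with respect to the uniform law.
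\item We prove a matching lower bound for each spectrum (Theorem~\ref{thm:low}). This determines the generalization error of every rotation-invariant class, and shows that passing to the convex hull does not change its order (Corollary~\ref{cor:class}).
\item We evaluate the rate for the six regularizers of \cite{xie} (Theorem~\ref{thm:reg}).
\item We give an estimator, built from $O(\log D)$ convex programs, that attains the rate without knowing the spectrum (Theorem~\ref{thm:adapt}).
\end{itemize}

\section{Related Works}

\subsection{Distance Metric Learning}
Generalization in DML has been analyzed through stability \cite{jin}, robustness \cite{bellet} and Rademacher complexity \cite{cao}. The closest work is that of Verma and Branson \cite{verma}. For Lipschitz losses and data of radius $B$, they prove a bound of order $B^2\|M\|_F/\sqrt m$. They also show that empirical risk minimization over all matrices of unit spectral norm needs a sample size linear in $D$. Later bounds exploit the trace norm \cite{jain}, the weight norms of a neural embedding \cite{kozdoba}, or the intrinsic dimension of a bounded support \cite{palias}. These upper bounds combine a norm of the metric with a norm of the data, and the lower bounds concern one class at a time. We are not aware of an earlier bound that is tight for each spectrum.

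\subsection{Orthogonality-Promoting Regularization}
The regularizers of \cite{xie} are Bregman matrix divergences (BMDs) from the identity; that paper also surveys the alternatives. The von Neumann and log-determinant divergences appear in online regret bounds \cite{tsuda,davis}. Davis et al.\ \cite{davis} interpret the latter as a relative entropy between Gaussians, and we use this interpretation. It does not suffice here, because that relative entropy is infinite for every singular metric, and hence whenever $R<D$.

\subsection{Gaussian Smoothing and Change of Measure}
Replacing a positive semidefinite (PSD) matrix by a Gaussian vector is the standard rounding idea of semidefinite programming \cite{gw}. Depersin and Lecu\'e \cite{depersin} use it to reduce a uniform statement over matrices to one over vectors. Our change of measure is the PAC-Bayesian one, in the Rademacher form of \cite{meir,kakade}. Lemma~\ref{lem:tail} adapts Oliveira's lower-tail argument \cite{oliveira}, with a non-Gaussian smoothing distribution as in \cite{mourtada,zhiv}. The lower bound uses Horn's theorem \cite{horn} and Assouad's method \cite{tsybakov}. The new steps are the coupling in Lemma~\ref{lem:couple} and the pairing of eigenvalues in Lemma~\ref{lem:pairs}.

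\section{Preliminaries}

\paragraph{Distance Metric Learning}
A pair $(x,y)$ enters only through $z=x-y$, and we write $q_M(z)=z^\top Mz$. The differences of similar and dissimilar pairs have laws $P_\cS$ and $P_\cD$. We observe $m$ draws from each, all independent, with empirical laws $\wh P_\cS$ and $\wh P_\cD$. Writing $Pf$ for the integral of $f$, the loss of \cite{xie} is
\[
L(M)=L_\cS(M)+L_\cD(M),\qquad L_\cS(M)=P_\cS\,q_M,\qquad L_\cD(M)=P_\cD(\tau-q_M)_+ .
\]
Hats denote the empirical versions.

We assume $\|z\|_2\le B$, where $B=\infty$ is allowed, and set
\[
\beta=\tau/B^2 .
\]
If $B=\infty$, then $\beta=0$, the law $P_\cD$ is arbitrary, and $P_\cS$ only needs finite fourth moments. The loss on similar pairs is unbounded, and its scale is $Q(M)=(P_\cS\,q_M^2)^{1/2}$. We call $P_\cS$ \emph{$\kappa$-regular} if $P_\cS\ip vz^4\le\kappa^2(P_\cS\ip vz^2)^2$ for all $v$, where $\kappa\ge1$. In that case $Q(M)\le\kappa L_\cS(M)$ by Minkowski's inequality. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

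\paragraph{Orthogonality-Promoting Regularization}
For a PSD matrix $X$ with eigenvalues $\mu_j$, the squared Frobenius norm (SFN), von Neumann divergence (VND) and log-determinant divergence (LDD) from the identity are
\[
\Gamma_{sfn}(X)=\sum_j(\mu_j-1)^2,\quad
\Gamma_{vnd}(X)=\sum_j(\mu_j\log\mu_j-\mu_j+1),\quad
\Gamma_{ldd}(X)=\sum_j(\mu_j-\log\mu_j-1).
\]
The nonconvex regularizers are $\Omega_\phi(A)=\Gamma_\phi(AA^\top)$ for $A\in\R^{R\times D}$. Their convex relaxations, normalized as in the generalization proofs of \cite{xie}, are
\begin{gather*}
\wh\Omega_{sfn}(M)=\Gamma_{sfn}(M)+\tr(M),\qquad
\wh\Omega_{vnd}(M)=\Gamma_{vnd}(M+\epsilon I)+\tr(M),\\
\wh\Omega_{ldd}(M)=\Gamma_{ldd}(M+\epsilon I)-(1+\log\epsilon)\tr(M).
\end{gather*}
We take $0<\epsilon\le0.1$.

\section{The Non-Orthogonality Factor}

\begin{definition}
Let $X\succeq0$ be nonzero, with eigenvalues $\mu_1,\dots,\mu_D$. Its \emph{non-orthogonality factor} (NF) and its NF at sample size $m$ are
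\[
d(X)=\min_{t\ge0}\sum_{j=1}^D(t\sqrt{\mu_j}-1)^2=D-\frac{(\tr X^{1/2})^2}{\tr X},
\qquad
d_m(X)=\min_{t\ge0}\max_{|J|\le m}\sum_{j\in J}(t\sqrt{\mu_j}-1)^2 .
\]
We set $d(0)=d_m(0)=0$.
\end{definition}

By the polar decomposition, $d(A^\top A)$ is the quantity in Eq.~\eqref{eq:intro}. Both factors are invariant under scaling. We have $d_m\le\min(d,m)$ and $d\le D$, and $d_m=d$ when $m\ge D$. If $X$ has $k$ eigenvalues equal to $a$ and $D-k$ equal to $b$, then
\begin{equation}\label{eq:two}
d(X)=\frac{k(D-k)(\sqrt a-\sqrt b)^2}{ka+(D-k)b}.
\end{equation}
The next lemma, proved in Appendix~\ref{app:nf}, compares the NF with divergences and norms.

\begin{lemma}\label{lem:nf}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For each of the three BMDs, $d(X)\le\|X^{1/2}-I\|_F^2\le\Gamma_\phi(X)$.
\item Let $M\succeq0$ have eigenvalues $\lambda_j$, let $c,s\ge0$ with $c+s>0$, and put $x_j=(\lambda_j-c)/(c+s)$. Then $d(M+sI)\le\sum_j\min(|x_j|,x_j^2)$.
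\item The set $\{X\succeq0:d_m(X)\le r\}$ is convex for every $r\ge0$.
\end{enumerate}
\end{lemma}

\section{Theoretical Analysis}

\subsection{Upper Bound on the Generalization Error}
For $0<\delta<1$, let
\[
\rho_\delta(X)=\sqrt{\frac{d_m(X)+\log(2/\delta)}{m}} .
\]

\begin{theorem}\label{thm:up}
There is an absolute constant $c_1$ such that, with probability at least $1-\delta$, the following hold for all $M\succeq0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For dissimilar pairs,
\[
|L_\cD(M)-\wh L_\cD(M)|\le c_1\tau\,\rho_\delta(M+\beta I).
\]
\item For similar pairs and all $s\ge0$,
\[
L_\cS(M)-\wh L_\cS(M)\le c_1\,(Q(M)+sB^2)\,\rho_\delta(M+sI).
\]
When $B=\infty$, we take $s=0$ and $sB^2=0$.
\end{enumerate}
In particular, the choice $s=\beta$ gives
\begin{equation}\label{eq:full}
L(M)-\wh L(M)\le c_1\,(2\tau+Q(M))\,\rho_\delta(M+\beta I).
\end{equation}
Part (a) remains true if the hinge is replaced by any fixed $1$-Lipschitz function that is constant on $[\tau,\infty)$.
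\end{theorem}

By the last sentence, the term $Q(M)$ and the moment assumption disappear if the loss on similar pairs is clipped at $\tau$.

The theorem contains the Frobenius-norm bound. For $B<\infty$, Lemma~\ref{lem:nf}(b) with $c=0$ gives
\[
\tau\sqrt{d(M+\beta I)}\le\min\big\{B^2\|M\|_F,\ B\sqrt{\tau\,\tr M}\big\}.
\]
In part (b), the choice $s=\|M\|_{\rm op}$ likewise gives a leading term of order at most $B^2\|M\|_F/\sqrt m$.

The gain over such bounds can be arbitrarily large. Let $M$ be the projection onto $V^\perp$, where $\dim V=k<D$. Then $d(M)=k$. Hence the losses $\min\{\tau,\mathrm{dist}(z,V)^2\}$ converge uniformly over $V$ at rate $\tau\sqrt{k/m}$, for every distribution in every dimension. For this class the LDD is infinite, and the norm bounds diverge as $B\to\infty$.

\subsection{Lower Bound on the Generalization Error}
Let $\cO(M_0)=\{UM_0U^\top:U^\top U=I\}$ be the set of metrics with the same spectrum as $M_0$.

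\begin{theorem}\label{thm:low}
Fix $M_0\succeq0$, $m\ge1$, $\tau>0$ and $B\in(0,\infty]$, and let $\mathcal E_0=\tau\sqrt{d_m(M_0+\beta I)/m}$. In both statements below, the laws have finite support in the ball of radius $B$, and $P_\cS$ is $\sqrt3$-regular.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There are laws for which
\[
\E\sup_{M\in\cO(M_0)}\big(L_\cD(M)-\wh L_\cD(M)\big)\ge\mathcal E_0/80 .
\]
For the same laws, any minimizer $\wh M$ of $\wh L$ over any class of PSD matrices containing $\cO(M_0)$ satisfies $\E[L(\wh M)-\wh L(\wh M)]\ge\mathcal E_0/80$.
\item Suppose that each nonzero eigenvalue of $M_0$ is at least $2\beta$, as is automatic when $B=\infty$. For every learner with a PSD output $\wh M$, there are laws such that some $M^*\in\cO(M_0)$ minimizes $L$ over all PSD matrices, and
\[
\Pr\big[L(\wh M)-L(M^*)\ge\mathcal E_0/2200\big]\ge1/5 .
\]
\end{enumerate}
\end{theorem}

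A class $\cM$ is \emph{rotation-invariant} if it is a union of sets $\cO(M)$. The sublevel sets of all spectral regularizers have this property. Define
\[
\mathcal G(\cM)=\sup_{P_\cD}\E\sup_{M\in\cM}\big(L_\cD(M)-\wh L_\cD(M)\big),
\qquad d^*(\cM)=\sup_{M\in\cM}d_m(M+\beta I),
\]
where $P_\cD$ ranges over laws on the ball of radius $B$.

\begin{corollary}\label{cor:class}
Every nonempty rotation-invariant class satisfies
\[
\tau\sqrt{d^*(\cM)/m}\ \lesssim\ \mathcal G(\cM)\ \le\ \mathcal G(\mathrm{conv}\,\cM)\ \lesssim\ \tau\sqrt{(d^*(\cM)+1)/m}.
\]
\end{corollary}
\begin{proof}
The first inequality is Theorem~\ref{thm:low}(a). Lemma~\ref{lem:nf}(c) gives $d^*(\mathrm{conv}\,\cM)=d^*(\cM)$. The last inequality follows by integrating the tail bound of Theorem~\ref{thm:up}(a).
\end{proof}

Thus a spectral regularizer controls worst-case overfitting exactly to the extent that it controls the NF of $M+\beta I$. The shift by a multiple of $I$, which is an approximation device in \cite{xie}, here records the radius of the data.

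\subsection{Analysis of the BMD Regularizers}
By Corollary~\ref{cor:class}, it remains to compute $d^*$.

\begin{theorem}\label{thm:reg}
Let $m\ge D\ge2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The convex SFN, VND and LDD regularizers are minimized at $\lambda_0I$, where $\lambda_0$ equals $1/2$, $1/e-\epsilon$ and $1/\log(1/\epsilon)-\epsilon$ respectively. Let $\cM=\{M\succeq0:\wh\Omega_\phi(M)\le C\}$ and $\Delta=C-\wh\Omega_\phi(\lambda_0I)\ge0$. Then $d^*(\cM)\le\min(66\Delta,D)$. If $\beta\le\lambda_0$, then
\[
d^*(\cM)\asymp\min(\Delta,D).
\]
\item Let $\cM=\{A^\top A:A\in\R^{R\times D},\ \Omega_\phi(A)\le C\}$, with $1\le R<D$, $0\le C\le R$ and $B^2\ge\tau$. For each of the three nonconvex regularizers,
\[
d^*(\cM)\asymp\min\{RB^2/\tau,\ D-R+C\}.
\]
\end{enumerate}
\end{theorem}

The theorem has two main consequences. First, the three convex regularizers share the rate $\tau\sqrt{(1+\Delta)/m}$, which involves neither $B$ nor $D$. For fixed $\epsilon$, the minimum $\wh\Omega_\phi(\lambda_0I)$ is proportional to $D$, and only the excess over this minimum matters.

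Second, orthogonality among a small number of projection vectors has little effect in the worst case. If $R\le D/2$, the rate has the same order at $C=R$ as at $C=0$. For $B=\infty$ and $C=0$ we have $d^*=D-R$, so adding orthonormal vectors \emph{reduces} the NF. What matters for unbounded data is closeness to a complete orthonormal basis, and this conflicts with using few vectors. These are worst-case statements, and they are compatible with the gains measured in \cite{xie} on particular datasets.

\subsection{An Adaptive Convex Estimator}
Suppose that $P_\cS$ is $\kappa$-regular for a known $\kappa$. For $r=1,2,4,\dots,2^{\lceil\log_2D\rceil}$, let $\wh M_r$ minimize $\wh L$, to accuracy $\tau/\sqrt m$, over
\[
\{M\succeq0:d_m(M+\beta I)\le r\}.
\]
Each problem is convex by Lemma~\ref{lem:nf}(c). Give $\wh M_r$ the score
\[
F_r=\wh L(\wh M_r)+4\tau\xi_r,\qquad \xi_r=c_1\kappa\sqrt{(r+\log40)/m}.
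\]
Let $\wh M$ be the candidate with the smallest score if that score is below $\tau$, and let $\wh M=0$ otherwise.

\begin{theorem}\label{thm:adapt}
For each fixed $M\succeq0$, with probability at least $0.9$,
\[
L(\wh M)-L(M)\lesssim\kappa\tau\sqrt{\frac{1+d_m(M+\beta I)}{m}} .
\]
\end{theorem}

For $\kappa=\sqrt3$, consider any spectrum that is covered by Theorem~\ref{thm:low}(b) and has $d_m(M_0+\beta I)\ge1$. No learner improves on this rate by more than a constant factor, even if it is told the spectrum of an optimal metric.

\section{Conclusions}
The worst-case generalization error of DML is determined, spectrum by spectrum, by the distance from orthogonality. This supports the principle behind orthogonality-promoting regularization, and it shows that the convex regularizers of \cite{xie} follow that principle more closely than their nonconvex originals with few projection vectors. The characterization holds for independent pairs, up to absolute constants and an additive $\tau/\sqrt m$. We have not optimized the constants or addressed rates for individual distributions.

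\appendix

\section{Proof of Lemma \ref{lem:nf}}\label{app:nf}
(a) The first inequality is the choice $t=1$. For the second, put $u=\sqrt\mu$. We have $(\mu-1)^2=(u-1)^2(u+1)^2\ge(u-1)^2$. The VND and LDD summands exceed $(u-1)^2$ by $2u(u\log u-u+1)\ge0$ and $2(u-1-\log u)\ge0$ respectively.

(b) For $x\ge-1$, the number $(\sqrt{1+x}+1)^2$ lies between $\max(1,|x|)$ and $6\max(1,|x|)$. Dividing $x^2$ by it gives
\begin{equation}\label{eq:chi}
\tfrac16\min(|x|,x^2)\le(\sqrt{1+x}-1)^2\le\min(|x|,x^2).
\end{equation}
Now take $t=(c+s)^{-1/2}$.

(c) If $r\ge\min(m,D)$, the set is the whole PSD cone. Otherwise, substitute $c=t^{-2}$. Then $d_m(X)\le r$ holds exactly when some $c\ge0$ satisfies
\[
\sum_{j\in J}(\sqrt{\mu_j}-\sqrt c)^2\le rc\qquad\text{for all }|J|\le m,
\]
where $c=0$ accounts for $X=0$. These constraints are jointly convex in $(\mu,c)$. The admissible vectors $\mu$ therefore form a convex, permutation-invariant set. By Ky Fan's inequalities, the spectrum of a convex combination of matrices is majorized by the same combination of their ordered spectra. It thus lies in the convex hull of the permutations of that combination, and is admissible. \qed

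\section{Proof of Theorem \ref{thm:up}}

\subsection{Proof Sketch}
We use four standard facts. Here $\sigma_1,\dots,\sigma_m$ are independent uniform signs.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Change of measure} \cite{blm}. For probability laws $\pi'$ and $\pi$, $\E_{\pi'}f\le\KL(\pi'\|\pi)+\log\E_\pi e^f$.
\item \emph{Bounded differences} \cite{blm}. If $Z$ is a function of $m$ independent variables and changes by at most $c$ when one of them changes, then $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2mc^2/8}$.
\item \emph{Contraction} \cite{meir}. If $|f_i(t)-f_i(t')|\le K|g_i(t)-g_i(t')|$ for all $i,t,t'$, then $\E\sup_t\sum_i\sigma_if_i(t)\le K\,\E\sup_t\sum_i\sigma_ig_i(t)$.
\item \emph{Halfspaces} \cite[Section 8.3]{vershynin}. For any $w_1,\dots,w_m\in\R^p$, we have $\E\sup_H\sum_i\sigma_i\mathbf 1[w_i\in H]\lesssim\sqrt{pm}$, where $H$ ranges over halfspaces.
\end{enumerate}

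For an integer $r\ge1$, let $\mathcal X_r=\{X\succeq0:d(X)\le r\}$ and $p=4r+1$. Let $\pi$ be the law of a $p\times D$ matrix with independent standard Gaussian entries.

The plan is to write $q_X(z)=\E\ip gz^2$ with $g\sim N(0,X)$, and to find $g$ in the row space of a matrix whose law is close to $\pi$. The small eigenvalues of $X$ are paid for by the number of rows, and the other eigenvalues by relative entropy.

\begin{lemma}\label{lem:couple}
For every $X\in\mathcal X_r$ there is a random pair $(G,g)$ such that $g\sim N(0,X)$, the vector $g$ lies in the row space of $G\in\R^{p\times D}$, and the law $\pi_X$ of $G$ satisfies $\KL(\pi_X\|\pi)\le3r/2$.
\end{lemma}

Since $\pi$ does not depend on $X$, a uniform bound for linear functions in dimension $p$ transfers to all of $\mathcal X_r$. For the hinge loss we use the following consequence, in which $\psi(u)=1-(1+u)^{-1/2}$.

\begin{lemma}\label{lem:rad}
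For all $z_1,\dots,z_m\in\R^D$, we have $\E\sup_{X\in\mathcal X_r}\sum_i\sigma_i\psi(q_X(z_i))\lesssim\sqrt{rm}$.
\end{lemma}

For similar pairs we transfer a lower-tail inequality.

\begin{lemma}\label{lem:tail}
Let $P$ be a law on $\R^p$ with finite fourth moments, and let $\wh P$ be the empirical law of $m$ independent draws. Put $Y=\sup\{(P-\wh P)\ip vw^2:P\ip vw^4\le1\}$. Then $\Pr[Y>12\sqrt{(p+u)/m}]\le2e^{-u}$ for all $u>0$.
\end{lemma}

The last lemma replaces $d$ by $d_m$.

\begin{lemma}\label{lem:trunc}
If $\eta=\sqrt{d_m(X)/m}\le1/2$, there is $X'\succeq0$ with $d(X')\le d_m(X)$ and $(1-\eta)^2X'\preceq X\preceq(1+\eta)^2X'$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:couple}}
If $X=0$, take $g=0$ and $G\sim\pi$. Otherwise the optimal $t$ in the definition of $d(X)$ is positive. Rescaling $g$ keeps it in the row space, and $\pi$ is rotation-invariant. We may therefore assume
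\[
X=\mathrm{diag}(\alpha_1^2,\dots,\alpha_D^2),\qquad \alpha_j\ge0,\qquad \sum_j(\alpha_j-1)^2\le r .
\]
The set $J=\{j:\alpha_j<1/2\}$ has at most $4r<p$ elements.

Let $u_j$ ($j\le D$) and $u_j'$ ($j\in J$) be independent standard Gaussian vectors in $\R^p$. Choose a unit vector $\theta$ orthogonal to all the $u_j'$, as a measurable function of these vectors alone. Define the columns of $G$ by
\[
G_j=\begin{cases}
\alpha_ju_j+\sqrt{1-\alpha_j^2}\;u_j', & j\in J,\\[2pt]
u_j+(\alpha_j-1)\ip\theta{u_j}\,\theta, & j\notin J,
\end{cases}
\]
and put $g=G^\top\theta$. In both cases $g_j=\alpha_j\ip\theta{u_j}$. Since $\theta$ is independent of $(u_j)_{j\le D}$, we get $g\sim N(0,X)$.

The columns indexed by $J$ are independent standard Gaussians. Hence replacing $G_j$ by $u_j$ for all $j\notin J$ would give a matrix with law $\pi$. Given $(u_j,u_j')_{j\in J}$, the actual columns outside $J$ are independent, with laws $N(0,I+(\alpha_j^2-1)\theta\theta^\top)$. The chain rule and the data-processing inequality give
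\[
\KL(\pi_X\|\pi)\le\frac12\sum_{j\notin J}(\alpha_j^2-1-2\log\alpha_j)\le\frac32\sum_{j\notin J}(\alpha_j-1)^2\le\frac{3r}2 .
\]
The middle step uses $\alpha-1-\log\alpha\le(\alpha-1)^2$ for $\alpha\ge1/2$. \qed

\subsection{Proof of Lemma \ref{lem:rad}}
Let $h(x)=1-e^{-x^2/2}$, so that $\E h(\ip gz)=\psi(q_X(z))$ for $g\sim N(0,X)$. Define
\[
Z(G,\sigma)=\sup_{v\in\R^p}\sum_i\sigma_ih(\ip v{Gz_i}).
\]
We have $h(x)=\int_0^\infty(\mathbf 1[x>y]+\mathbf 1[-x>y])\,h'(y)\,dy$, and $h'$ is a probability density on $(0,\infty)$. By (F4), there is an absolute constant $c$ with $\E_\sigma Z(G,\sigma)\le c\sqrt{pm}$ for every $G$. Changing one sign changes $Z$ by at most $2$, so (F2) gives, for $\lambda>0$,
\[
\E_\sigma e^{\lambda Z(G,\sigma)}\le\exp\big(\lambda c\sqrt{pm}+\lambda^2m/2\big).
\]
For every $\sigma$ and every $X\in\mathcal X_r$, Lemma~\ref{lem:couple} and (F1) give
\[
\sum_i\sigma_i\psi(q_X(z_i))\le\E_{G\sim\pi_X}Z(G,\sigma)\le\frac1\lambda\Big(\frac{3r}2+\log\E_{G\sim\pi}e^{\lambda Z(G,\sigma)}\Big).
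\]
The right side does not depend on $X$. By Jensen's inequality, its mean over $\sigma$ is at most $3r/(2\lambda)+c\sqrt{pm}+\lambda m/2$. Take $\lambda=\sqrt{r/m}$. \qed

\subsection{Proof of Lemma \ref{lem:tail}}
Restrict to the span of the support of $P$; if this span is $\{0\}$, then $Y=0$. The set $K=\{v:P\ip vw^4\le1\}$ is then a symmetric convex body of dimension at most $p$. Let $\zeta$ be uniform on $K$, and put
\[
\lambda=\sqrt{(p+u)/m},\quad b(w)=\E_\zeta\ip\zeta w^2,\quad \chi(w)=\mathbf 1[b(w)\le1/\lambda],\quad f_v(w)=\ip vw^2\chi(w).
\]
By Jensen's inequality, $Pb^2\le1$.

For $v\in2K$ we have $f_v\ge0$ and $Pf_v^2\le16$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\E e^{\lambda m(P-\wh P)f_v}\le e^{8m\lambda^2}$. By Markov's inequality, with probability at least $1-e^{-u}$, the average of $e^{\lambda m(P-\wh P)f_v}$ over $v\in2K$ is at most $e^{8m\lambda^2+u}$.

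For $v\in K$, the uniform law on $v+K\subset2K$ has relative entropy at most $p\log2$ with respect to the uniform law on $2K$. By symmetry, $\E_\zeta f_{v+\zeta}=f_v+b\chi$. On the event above, (F1) therefore gives, for all $v\in K$,
\[
(P-\wh P)(f_v+b\chi)\le\frac{p\log2+8m\lambda^2+u}{\lambda m}\le9\lambda .
\]

Next, $0\le\lambda b\chi\le1$, and $e^x\le1+x+x^2$ on $[0,1]$. Hence $\E e^{\lambda m(\wh P-P)b\chi}\le e^{m\lambda^2}$, and $(\wh P-P)b\chi\le2\lambda$ with probability at least $1-e^{-u}$. Finally, for $v\in K$, the Cauchy--Schwarz and Markov inequalities give
\[
(P-\wh P)\big[\ip vw^2(1-\chi)\big]\le P\big[\ip vw^2(1-\chi)\big]\le P(b>1/\lambda)^{1/2}\le\lambda .
\]
Adding the three bounds gives $Y\le12\lambda$. \qed

\subsection{Proof of Lemma \ref{lem:trunc}}
If $m\ge D$ or $X=0$, take $X'=X$. Otherwise let $t$ attain $d_m(X)$. It is positive, because $t=0$ gives the value $m$. Let $J$ index the $m$ largest terms $(t\sqrt{\mu_j}-1)^2$. Each other term is at most their average, so $|t\sqrt{\mu_j}-1|\le\eta$ for $j\notin J$. Obtain $X'$ from $X$ by replacing the eigenvalues outside $J$ by $t^{-2}$. Both claims follow. \qed

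\subsection{Bound for Dissimilar Pairs}
Rescaling $M$, assume $\tau=1$. Let $\ell$ be $1$-Lipschitz on $[0,\infty)$ and constant on $[1,\infty)$, so that its range has length at most $1$. Write $P=P_\cD$ and define
\[
f_X(z)=\ell\big((q_X(z)-\beta\|z\|_2^2)_+\big).
\]
Then $f_{M+\beta I}=\ell\circ q_M$. Since $\beta\|z\|_2^2\le1$ and $\psi'\ge1/11$ on $[0,2]$, we have pointwise
\begin{equation}\label{eq:lip}
|f_X-f_{X'}|\le|\min(q_X,2)-\min(q_{X'},2)|\le11\,|\psi(q_X)-\psi(q_{X'})| .
\end{equation}
Symmetrization, (F3) and Lemma~\ref{lem:rad} give $\E\sup_{X\in\mathcal X_r}\pm(P-\wh P)f_X\lesssim\sqrt{r/m}$ for each sign. Apply (F2) to each of these suprema with failure probability $\delta2^{-r-2}$, and take a union bound over $r$ and the sign. With probability at least $1-\delta/2$, the choice $r=\lfloor d(X)\rfloor+1$ gives
\begin{equation}\label{eq:hd}
|(P-\wh P)f_X|\lesssim\sqrt{(d(X)+\log(2/\delta))/m}\qquad\text{for all }X\succeq0 .
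\end{equation}

Now let $X=M+\beta I$ and $\eta=\sqrt{d_m(X)/m}$. If $\eta>1/2$, then $|(P-\wh P)f_X|\le1\le2\eta$. Otherwise take $X'$ from Lemma~\ref{lem:trunc}. At every $z$, the smaller of $q_X$ and $q_{X'}$ is at least $1-2\eta$ times the larger. The first inequality in Eq.~\eqref{eq:lip} then gives $|f_X-f_{X'}|\le4\eta$. Applying Eq.~\eqref{eq:hd} to $X'$ proves part (a).

\subsection{Bound for Similar Pairs}
Write $P=P_\cS$ and fix $r$. For $G\in\R^{p\times D}$, let $Y(G)\ge0$ be the variable of Lemma~\ref{lem:tail} for $w=Gz$, and put $W(G)=mY(G)^2/144$. Then $\Pr[W(G)>p+u]\le2e^{-u}$, which implies $\E e^{W(G)/2}\le3e^{p/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$,
\[
\E_{G\sim\pi}e^{W(G)/2}\le3e^{p/2}\,2^{r+2}/\delta\qquad\text{for all }r .
\]
On this event, (F1) gives $\E_{\pi_X}W\lesssim r+\log(2/\delta)$ for every $r$ and every $X\in\mathcal X_r$.

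Take $(G,g)$ from Lemma~\ref{lem:couple}, independently of the sample. Since $g$ lies in the row space of $G$ and $\E_g\ip gz^4=3q_X(z)^2$,
\[
(P-\wh P)q_X=\E_g(P-\wh P)\ip gz^2\le\E_{(G,g)}\Big[Y(G)\,(P\ip gz^4)^{1/2}\Big]\le(\E_{\pi_X}Y^2)^{1/2}\sqrt3\,Q(X).
\]
Consequently,
\begin{equation}\label{eq:sd}
(P-\wh P)q_X\lesssim Q(X)\sqrt{(d(X)+\log(2/\delta))/m}\qquad\text{for all }X\succeq0 .
\end{equation}

Let $\eta=\sqrt{d_m(X)/m}$. If $\eta>1/2$, then $(P-\wh P)q_X\le Q(X)\le2\eta Q(X)$. Otherwise the matrix $X'$ of Lemma~\ref{lem:trunc} satisfies
\[
(P-\wh P)q_X\le(1-\eta)^2(P-\wh P)q_{X'}+4\eta\,Pq_{X'},\qquad Pq_{X'}\le Q(X')\le4Q(X),
\]
and Eq.~\eqref{eq:sd} applies to $X'$. In both cases $(P-\wh P)q_X\lesssim Q(X)\rho_\delta(X)$. This proves part (b) for $s=0$.

For $B<\infty$ and $X=M+sI$, we have $Q(X)\le Q(M)+sB^2$ and
\[
(P-\wh P)q_M=(P-\wh P)q_X+s(\wh P-P)\|z\|_2^2 .
\]
By (F2), $(\wh P-P)\|z\|_2^2\le B^2\sqrt{\log(4/\delta)/(2m)}$ with probability at least $1-\delta/4$. This proves part (b) for all $s$. The three failure probabilities sum to $\delta$. \qed

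\section{Proof of Theorem \ref{thm:low}}

\subsection{Proof Sketch}
Assume $\tau=1$. Let $\mu_1\ge\dots\ge\mu_D\ge\beta$ be the eigenvalues of $M_0+\beta I$, and write $d_m=d_m(M_0+\beta I)$. We may assume $d_m>0$, so that $D\ge2$ and $\mu_1>0$. The plan is to find diagonal entries that can be varied independently within $\cO(M_0)$, and to place the dissimilar pairs on the corresponding axes.

\begin{lemma}\label{lem:pairs}
There is a vector $\nu$ majorized by $\mu$ that contains $n\le m$ disjoint pairs of entries $\nu_i^+>\nu_i^-$ such that
\[
H:=\sum_{i=1}^n\eta_i^2\ge\frac{d_m}{15},\qquad\text{where }\eta_i=1-\frac{\nu_i^-}{\nu_i^+}.
\]
Moreover, for each $i$, either $\nu_i^+$ is an entry of $\mu$ or $\nu_i^+\ge3\nu_i^-$.
\end{lemma}

Horn's theorem \cite{horn} states that every vector majorized by $\mu$ is the diagonal of a real symmetric matrix with spectrum $\mu$. Replacing a pair by two numbers in $[\nu_i^-,\nu_i^+]$ with the same sum preserves majorization. Hence
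\begin{equation}\label{eq:box}
\prod_{i=1}^n[\nu_i^--\beta,\ \nu_i^+-\beta]\ \subset\ \{(M_{11},\dots,M_{nn}):M\in\cO(M_0)\}.
\end{equation}
All entries of $\nu$ are at least $\beta$. We use the probability weights
\begin{equation}\label{eq:w}
p_i=\frac12\Big(\frac{\eta_i^2}H+\frac1n\Big),\qquad\text{which satisfy}\qquad
mp_i\ge\frac12,\qquad\sum_i\eta_i\sqrt{p_i}\ge\sqrt{\frac H2}\ge\sqrt{\frac{d_m}{30}} .
\end{equation}
In both constructions, $P_\cS$ is the law of a sum of fixed orthogonal vectors with independent random signs. Such a law is $\sqrt3$-regular.

\subsection{Proof of Lemma \ref{lem:pairs}}
Let $N=\min(m,\lfloor D/2\rfloor)$, $c=\mu_{\lceil D/2\rceil}$ and $j'=D+1-j$. Then $\mu_j\ge c\ge\mu_{j'}$ for $j\le N$, and $d_m\le\min(m,D)\le3N$. Let $k$ be the largest integer in $[0,N]$ with $\mu_1+\dots+\mu_k\ge3kc$. We compare two candidates.

The first candidate replaces $\mu_1,\dots,\mu_k$ by their average, and pairs position $j$ with $j'$ for $j\le k$. These pairs have $\nu^+>0$ and $\nu^+\ge3\nu^-$, so its value is $H_1\ge4k/9$. If $k=N$, then $H_1\ge4d_m/27$ and we are done.

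Suppose that $k<N$. Then $c>0$ and $\mu_1+\dots+\mu_{k+1}<3(k+1)c$. Hence $\mu_j<3c$ for $j>k$. Since $\mu_{k+1}\ge c$, also $\mu_1+\dots+\mu_k\le5kc$. The second candidate is $\nu=\mu$, with the pairs $(\mu_j,\mu_{j'})$ for $j\le N$, omitting equal pairs. Its value is $H_2=\sum_{j\le N}(1-\mu_{j'}/\mu_j)^2$.

Take $t=c^{-1/2}$ in the definition of $d_m$. If $N=m$, the $m$ largest terms can be chosen among the first $N$ and the last $N$ indices. If $N=\lfloor D/2\rfloor$, at most one other index exists, and its term is zero. In either case,
\begin{align*}
d_m&\le\sum_{j\le N}\frac{(\sqrt{\mu_j}-\sqrt c)^2+(\sqrt c-\sqrt{\mu_{j'}})^2}{c}
\le\sum_{j\le N}\frac{(\sqrt{\mu_j}-\sqrt{\mu_{j'}})^2}{c}\\
&\le\sum_{j\le N}\frac{\mu_j}{c}\Big(1-\frac{\mu_{j'}}{\mu_j}\Big)^2
\le5k+3H_2\le15\max(H_1,H_2).
\end{align*}
Choose the candidate with the larger value. \qed

\subsection{Lower Bound for Empirical Risk Minimization}
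Let $z_i=e_i/\sqrt{\nu_i^+}$, so that $\|z_i\|_2\le B$. Let $P_\cD$ give mass $p_i/2$ to $z_i$ and mass $1/2$ to the origin. Let $P_\cS$ be the law of $\sum_i\pm\sqrt{p_i/2}\,z_i$. With $y_i=q_M(z_i)$, every $M\succeq0$ satisfies
\[
L(M)=\frac12+\sum_i\frac{p_i}2\max(1,y_i)\ge1 .
\]

Let $T_i$ be the number of dissimilar samples equal to $z_i$, minus its mean $mp_i/2$. By Eq.~\eqref{eq:box}, we can choose $\widetilde M\in\cO(M_0)$, as a function of the dissimilar sample only, with
\[
y_i=\frac{\nu_i^--\beta}{\nu_i^+}+\eta_i\mathbf 1[T_i>0]\in[0,1].
\]
Then $L(\widetilde M)=1$, and
\[
\E\big[L_\cD(\widetilde M)-\wh L_\cD(\widetilde M)\big]=\frac1m\E\sum_iT_iy_i=\frac1{2m}\sum_i\eta_i\,\E|T_i| .
\]
The centered binomial $T_i$ has variance $v_i\ge mp_i/4\ge1/8$, and its fourth moment is at most $3v_i^2+v_i\le11v_i^2$. H\"older's inequality gives $\E|T_i|\ge v_i^{3/2}/(\E T_i^4)^{1/2}\ge\sqrt{mp_i/44}$. By Eq.~\eqref{eq:w}, the last display is at least $\frac12\sqrt{d_m/(1320m)}\ge\mathcal E_0/80$. This proves the first claim of part (a).

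The two samples are independent, so $\E\wh L_\cS(\widetilde M)=\E L_\cS(\widetilde M)$. An empirical minimizer $\wh M$ satisfies $L(\wh M)\ge1=L(\widetilde M)$ and $\wh L(\wh M)\le\wh L(\widetilde M)$. The second claim follows.

\subsection{Lower Bound for Every Learner}
Put $u_i=\nu_i^+-\beta>0$. The eigenvalue assumption and the last sentence of Lemma~\ref{lem:pairs} give $u_i\ge2\beta$. Define
\[
z_i=e_i/\sqrt{u_i},\qquad a_i=1-\eta_i/2\in[\tfrac12,1),\qquad\gamma_i=\frac1{4\sqrt{mp_i}}<\frac12 .
\]
Let $P_\cS$ be the law of $\sum_i\pm\sqrt{p_i/4}\,z_i$. For $\omega\in\{\pm1\}^n$, let $P_\cD^\omega$ give mass $p_i(1+\omega_i\gamma_i)/4$ to $z_i$ and mass $p_i/4$ to $z_i/\sqrt{a_i}$. The remaining mass, which is at least $3/8$, goes to the origin. All these points have norm at most $B$.

With $y_i=q_M(z_i)$, the loss equals a term independent of $M$ plus $\sum_ip_if_i(y_i)/4$, where
\[
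f_i(y)=y+(1+\omega_i\gamma_i)(1-y)_++(1-y/a_i)_+ .
\]
This convex function decreases on $[0,a_i]$, has slope $-\omega_i\gamma_i$ on $[a_i,1]$, and increases on $[1,\infty)$. It is minimized at $1$ if $\omega_i=1$, and at $a_i$ otherwise. Since $a_iu_i\ge(1-\eta_i)u_i\ge\nu_i^--\beta$, Eq.~\eqref{eq:box} provides $M^*\in\cO(M_0)$ that minimizes all the $f_i$ at once.

Given the output $\wh M$, set $\wh\omega_i=1$ if $q_{\wh M}(z_i)\ge(1+a_i)/2$, and $\wh\omega_i=-1$ otherwise. If $\wh\omega_i\ne\omega_i$, then $f_i$ exceeds its minimum by at least $\gamma_i\eta_i/4$. Therefore
\[
L(\wh M)-L(M^*)\ge V:=\sum_iw_i\mathbf 1[\wh\omega_i\ne\omega_i],\qquad
w_i=\frac{p_i\gamma_i\eta_i}{16}=\frac{\eta_i}{64}\sqrt{\frac{p_i}m}.
\]

If $\omega$ and $\omega'$ differ only in coordinate $i$, then
\[
\KL(P_\cD^\omega\|P_\cD^{\omega'})\le\chi^2(P_\cD^\omega\|P_\cD^{\omega'})\le\Big(\frac{p_i\gamma_i}2\Big)^2\Big(\frac8{p_i}+\frac83\Big)\le\frac1{6m}.
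\]
By Pinsker's inequality, the laws of the two full samples have total variation distance at most $1/\sqrt{12}<1/3$. For uniform $\omega$, each event $\wh\omega_i\ne\omega_i$ thus has probability at least $1/3$.

Let $w=\sum_iw_i$. Since $0\le V\le w$ and $\E V\ge w/3$, we have $\Pr[V\ge w/6]\ge1/5$. The same bound then holds for some fixed $\omega$. By Eq.~\eqref{eq:w}, $w/6\ge\mathcal E_0/(384\sqrt{30})\ge\mathcal E_0/2200$. \qed

\section{Proof of Theorem \ref{thm:reg}}

\paragraph{The convex regularizers}
Let $M$ have eigenvalues $\lambda_j$, and put $x_j=\lambda_j/\lambda_0-1$ and $\Lambda=\log(1/\epsilon)$. Direct expansion gives
\begin{align*}
\wh\Omega_{sfn}(M)&=\tfrac14\Gamma_{sfn}(2M)+\tfrac34D,\\
\wh\Omega_{vnd}(M)&=\tfrac1e\Gamma_{vnd}\big(e(M+\epsilon I)\big)+(1-\tfrac1e-\epsilon)D,\\
\wh\Omega_{ldd}(M)&=\Gamma_{ldd}\big(\Lambda(M+\epsilon I)\big)+(\log\Lambda+\epsilon-\epsilon\Lambda)D .
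\end{align*}
The matrices inside the divergences have eigenvalues $1+\vartheta x_j$, where $\vartheta$ equals $1$, $1-e\epsilon$ and $1-\epsilon\Lambda$ respectively. In each case $\vartheta\in[1/2,1]$. This identifies the minimizers. By Lemma~\ref{lem:nf}(a) and Eq.~\eqref{eq:chi},
\[
\wh\Omega_\phi(M)-\wh\Omega_\phi(\lambda_0I)\ge\frac1{24e}\sum_j\min(|x_j|,x_j^2)
\]
for VND and LDD. The same holds for SFN, where the left side equals $\frac14\sum_jx_j^2$. Lemma~\ref{lem:nf}(b), with $c=\lambda_0$ and $s=\beta$, now gives $d(M+\beta I)\le24e\Delta\le66\Delta$ on $\cM$.

For the lower bound, let $k=\max\{1,\lfloor\min(\Delta,D/2)\rfloor\}$ and $x=\min(1,\sqrt\Delta)$. Take $k$ eigenvalues equal to $\lambda_0(1+x)$ and the others equal to $\lambda_0$. Each raised eigenvalue adds at most $x^2$ to the regularizer, and $kx^2\le\Delta$, so this matrix lies in $\cM$. If $\beta\le\lambda_0$, the two eigenvalues of $M+\beta I$ have ratio in $[1+x/2,2]$. Eq.~\eqref{eq:two} gives $d(M+\beta I)\gtrsim kx^2\gtrsim\min(\Delta,D)$.

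\paragraph{The nonconvex regularizers}
Here $\beta\le1$. Let $\lambda_1,\dots,\lambda_R$ be the eigenvalues of $AA^\top$, and let $M=A^\top A$. Lemma~\ref{lem:nf}(a) gives $\sum_{j\le R}(\sqrt{\lambda_j}-1)^2\le C$, so $\tr M\le2R+2C\le4R$. If $\beta>0$, Lemma~\ref{lem:nf}(b) with $c=0$ gives $d(M+\beta I)\le4R/\beta$. Also, $(\lambda+\beta)/(1+\beta)$ always lies between $\lambda$ and $1$. The choice $t=(1+\beta)^{-1/2}$ therefore gives $d(M+\beta I)\le D-R+C$.

For the lower bound, $\cM$ contains the orthogonal projections of rank $R$. For these, Eq.~\eqref{eq:two} gives
\[
d(M+\beta I)=\frac{R(D-R)(\sqrt{1+\beta}-\sqrt\beta)^2}{R+D\beta}\ge\frac{R(D-R)}{6(R+D\beta)} .
\]
If $R\le D/2$, this is at least $\min(D,R/\beta)/24$, which suffices because $D-R+C\le D$.

If $R>D/2$, it is at least $(D-R)/18$. In this case consider also the matrix obtained by raising $k=\lfloor C/2\rfloor$ of the unit eigenvalues to $2$. Each adds at most $1$ to $\Omega_\phi$, so this matrix lies in $\cM$. After the shift, it has $k$ eigenvalues $2+\beta$ and at least $k$ eigenvalues $1+\beta$. Keeping only $2k$ such terms in the definition of $d$, Eq.~\eqref{eq:two} gives $d\ge k/50$. Since $D-R\ge1$, we conclude that $d^*(\cM)\gtrsim D-R+k\gtrsim D-R+C$. \qed

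\section{Proof of Theorem \ref{thm:adapt}}
Work on the event of Theorem~\ref{thm:up} with $\delta=1/20$. By Eq.~\eqref{eq:full} and regularity, each candidate satisfies
\[
L(\wh M_r)\le\wh L(\wh M_r)+\xi_r\big(2\tau+L(\wh M_r)\big).
\]
If $F_r<\tau$, then $\xi_r<1/4$, and this inequality gives $L(\wh M_r)\le4\tau/3$. Substituting back gives $L(\wh M_r)\le F_r$. Since $L(0)=\tau$, the output satisfies $L(\wh M)\le\min(\tau,\min_rF_r)$.

This proves the claim when $L(M)\ge\tau$. Otherwise $Q(M)\le\kappa\tau$, so $\wh L(M)$ has variance at most $2\kappa^2\tau^2/m$. By Chebyshev's inequality, $\wh L(M)\le L(M)+7\kappa\tau/\sqrt m$ with probability at least $0.95$. Choose $r$ in the grid with $d_m(M+\beta I)\le r\le1+2d_m(M+\beta I)$. Then $M$ is feasible for the $r$-th problem, and with probability at least $0.9$,
\[
L(\wh M)\le F_r\le L(M)+\frac{(7\kappa+1)\tau}{\sqrt m}+4\tau\xi_r .
\]
This is the claimed bound. \qed

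\end{document}
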